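# Learning Functions of Bounded Overlap with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The *overlap* of a boolean function is the largest number of literals that a minterm and a maxterm of the function have in common. The monotone functions of overlap one are exactly the nonconstant monotone read-once functions. This paper asks whether learnability survives when one is replaced by a constant $k$, so that there is no longer a given kind of formula to reconstruct.

We show that it does. Monotone functions of overlap at most $k$ have monotone span programs of size $O(n^k)$. They can be exactly identified with $O(n^{k+1})$ membership queries in quasi-polynomial time, and $\binom nk$ queries are necessary. With equivalence queries as well, the time is polynomial, even if the signs of the variables are unknown. We also determine, for every prime power modulus, which congruence conditions on the intersections of minterms with maxterms define learnable classes.

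## 1 Introduction

An algorithm for exact learning usually starts from a promise about how the unknown function can be written, and uses its queries to recover that representation piece by piece. Sometimes the same class of functions also has a description that mentions no representation. One may then ask which of the two descriptions is responsible for learnability.

Read-once formulas are such a case. Angluin, Hellerstein and Karpinski [3] identify a monotone read-once formula in polynomial time with $O(n^2)$ membership queries, and an arbitrary read-once formula with membership and equivalence queries. Their algorithms rest on the fact that a minterm and a maxterm of a read-once formula share exactly one literal. By a theorem of Gurvich [11], also proved by Karchmer et al. [13], this property characterizes the read-once functions among the monotone functions. What can be learned if a minterm and a maxterm may share two literals, or $k$?

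The resulting class is much larger. Already for $k=2$ it contains the disjunction of $g_i\wedge g_j$ over the edges $ij$ of an arbitrary graph, where the $g_i$ are monotone read-once formulas on disjoint sets of variables. The definition supplies no tree to reconstruct, and it is not evident that the members of the class have descriptions of polynomial length.

The general algorithms for monotone functions do not answer the question. Angluin's algorithm [2] lists every minterm, and the algorithms based on dualization [4, 10] list every minterm and every maxterm. Both lists can be exponentially long when $k=1$. Extensions of [3] to other gates [6] retain the read-once tree. Closer to our question is the polynomial time algorithm of Coullard and Hellerstein [7], which learns binary matroid ports with membership queries. For these functions every minterm meets every maxterm in an odd number of variables, so their result covers no function of overlap exactly two.

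Bounded overlap has appeared outside learning theory. Elbassioni and Rauf [8] call the set of minterms a *$k$-exact hypergraph*, and compute the maxterms in output-polynomial time when all the minterms are given. The results of Karchmer, Newman, Saks and Wigderson [14] on communication with few witnesses imply that these functions have monotone formulas of quasi-polynomial size. We know of no earlier study of the learning problem for any $k\ge2$.

We prove that a monotone function of overlap at most $k$ has a monotone span program of size $O(n^k)$ over every field. We give an algorithm that finds such a program in polynomial time with membership and equivalence queries, and extend it to unate functions. Our main result is that for monotone functions the equivalence queries can be removed: $O(n^{k+1})$ membership queries suffice. This bound is within a factor $O(n)$ of optimal, and agrees with that of [3] when $k=1$. The output has polynomial size and can be evaluated in polynomial time, but our bound on the time needed to find it is only quasi-polynomial.

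Finally we consider conditions that generalize the oddness in [7]. Suppose that only certain residues modulo a prime power are allowed as sizes of intersections. We show that polynomially many queries suffice if one of the residues $0,1,2$ is forbidden, and that exponentially many are needed otherwise.

Several of our tools are borrowed. Polynomials that vanish at the permitted intersection sizes are standard in extremal set theory [9], and rank arguments for few witnesses appear in [14]. Learning by enlarging a span is familiar from [12]. Our test for subsets of minterms extends Lemma 8 of [3] and is a form of the criterion of Boros, Gurvich and Hammer [5]. The halving argument in Section 5 descends from Yannakakis's protocol for cliques and independent sets [18], with a counting potential like that of Alon et al. [1]. Pudlák and Sgall [16] showed how to obtain span programs from algebraic derivations of low degree. The difficulty particular to our setting is that the learner sees only a few minterms and maxterms, and must account for all the others without a counterexample.

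## 2 Preliminaries

### 2.1 Boolean functions and overlap

The variables are indexed by $V=\{1,\dots,n\}$, where $n\ge2$. We identify an assignment with the set $C\subseteq V$ of variables that receive the value 1. We write $A+z$ for $A\cup\{z\}$ and $A-z$ for $A\setminus\{z\}$.

Let $f$ be monotone. A *minterm* of $f$ is a minimal set $S$ with $f(S)=1$. A *maxterm* is a minimal set $T$ with $f(V-T)=0$. Thus $f(C)=1$ if and only if $C$ contains a minterm, and also if and only if $C$ meets every maxterm. The numbers $|S\cap T|$, for $S$ a minterm and $T$ a maxterm, are the *intersection sizes* of $f$. They are positive, and the largest is the *overlap* of $f$. A constant function has overlap 0.

For an arbitrary function, a minterm is a minimal consistent set of literals whose truth forces the value 1, and a maxterm is a minimal consistent set of literals whose falsity forces the value 0. Overlap is then measured in common literals. A function is *unate* if it becomes monotone when some of its variables are negated. Negating variables does not change the overlap.

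Throughout, $k\ge1$ is an integer and

$$N=\sum_{i=0}^k\binom ni\le n^k+1 .$$

Constant factors may depend on $k$. Constants in exponents do not.

### 2.2 Identification with queries

The learner is given $n$ and $k$, and must output a representation of the target function $f$. A *membership query* returns the value of $f$ at a chosen assignment. An *equivalence query* proposes a hypothesis $h$, and returns either "yes" or an arbitrary assignment at which $h$ and $f$ differ. All our algorithms are deterministic.

Our hypotheses are span programs [15]. A *monotone span program* consists of a target vector and a list of vectors, each labelled by a variable. Its value at $C$ is 1 when the vectors with labels in $C$ span the target. Its size is the length of the list, and it is evaluated by Gaussian elimination. For functions that are not monotone, the labels are literals. Intermediate hypotheses need not have overlap at most $k$.

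### 2.3 Properties of overlap

A *projection* of $f$ is obtained by fixing some of the variables.

**Lemma 1** *Every intersection size of a projection of a monotone function $f$ is an intersection size of $f$.*

*Proof.* Let the projection fix the variables of $A$ to 1 and those of $B$ to 0, and let $S'$ and $T'$ be a minterm and a maxterm of it. Then $S'\cup A$ contains a minterm $S$ of $f$, and $S\supseteq S'$ by the minimality of $S'$. Dually, $f$ has a maxterm $T$ with $T'\subseteq T\subseteq T'\cup B$. It follows that $S\cap T=S'\cap T'$. Q.E.D.

Monotone $k$-DNF and $k$-CNF formulas have overlap at most $k$. So does a monotone formula in which at most $k-1$ variables are repeated. Indeed, two unrepeated variables can share a minterm only if their lowest common ancestor is an AND, and a maxterm only if it is an OR.

A different example is a function whose minterms are intervals of $V$. Its overlap is at most 2. For suppose that $a<b<c$ lie in $S\cap T$. Some minterm meets $T$ in $b$ alone, and this interval would be properly contained in $S$.

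### 2.4 The procedures *Findmin* and *Findmax*

We use the two greedy procedures of [3]. If $f$ is monotone and $f(C)=1$, then *Findmin*$(C)$ examines the elements of $C$ in turn, and discards each one whose removal keeps the value 1. It returns a minterm contained in $C$ after at most $n$ membership queries. If $f(C)=0$, the dual procedure *Findmax*$(V-C)$ returns a maxterm contained in $V-C$ at the same cost.

## 3 The polynomials of minterms and maxterms

Fix a field. The algorithms use $GF(2)$ until Section 7. Let $P$ be the space of multilinear polynomials of degree at most $k$ in $x_1,\dots,x_n$. Its dimension is $N$. We write $x^I$ for $\prod_{i\in I}x_i$, and evaluate a polynomial at a set by substituting the characteristic vector of the set. For $A\subseteq V$ define

$$p_A=\sum_{I\subseteq A,\ |I|\le k}(-1)^{|I|}x^I .$$

**Lemma 2** *Let $t=|A\cap B|$. If $t=0$ then $p_A(B)=1$. Otherwise $p_A(B)=(-1)^k\binom{t-1}{k}$. In particular, $p_A(B)=0$ when $1\le t\le k$.*

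*Proof.* We have $p_A(B)=\sum_{i=0}^k(-1)^i\binom ti$. For $t\ge1$ the sum telescopes on substituting $\binom ti=\binom{t-1}{i}+\binom{t-1}{i-1}$. Q.E.D.

Thus a monotone function of overlap at most $k$ satisfies

$$p_S(T)=p_T(S)=0\quad\text{for every minterm } S \text{ and maxterm } T. \tag{1}$$

Say that a subspace $W$ of $P$ *certifies* a set $A$ if it contains a polynomial that has constant term 1 and involves only variables of $A$. Given a spanning set of $W$, this can be decided by solving a linear system. Note that if $p_A\in W$, then $W$ certifies every superset of $A$.

**Lemma 3** *If $W$ certifies $A$ and every member of $W$ vanishes at $B$, then $A$ meets $B$.*

*Proof.* Otherwise the certifying polynomial would have the value 1 at $B$. Q.E.D.

Define a monotone function $h_W$ by setting $h_W(C)=0$ if and only if $W$ certifies $V-C$.

**Lemma 4** *Let $f$ be monotone and let $W$ be a subspace of $P$.*

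1. *If every member of $W$ vanishes at every minterm of $f$, then $h_W\ge f$.*
2. *If $p_T\in W$ for every maxterm $T$ of $f$, then $h_W\le f$.*
3. *A monotone span program of size at most $kN$ for $h_W$ can be constructed from a basis of $W$ in time polynomial in $N$.*

*Proof.* If $h_W(C)=0$ under the first hypothesis, then $V-C$ meets every minterm by Lemma 3, so $f(C)=0$. If $f(C)=0$ under the second, then $V-C$ contains a maxterm $T$, and $p_T$ shows that $h_W(C)=0$.

For $|I|\le k$, let $\lambda_I$ be the linear functional on $W$ that returns the coefficient of $x^I$. Then $h_W(C)=1$ exactly when $\lambda_\emptyset$ vanishes on the common kernel of those $\lambda_I$ for which $I$ meets $C$. This holds exactly when $\lambda_\emptyset$ is in their span. So take $\lambda_\emptyset$ as the target, and list $\lambda_I$ with label $z$ for each $z\in I$. Q.E.D.

Taking $W$ to be the span of the polynomials of all the maxterms, and using (1), we obtain a representation of the whole class.

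**Theorem 5** *Over every field, a monotone function of overlap at most $k$ has a monotone span program of size at most $kN$.*

## 4 Using membership and equivalence queries

When counterexamples are available, the representation of the preceding section can be built one dimension at a time.

**Theorem 6** *Monotone functions of overlap at most $k$ can be exactly identified in time $n^{O(k)}$ with at most $N+1$ equivalence queries and $nN$ membership queries. Unate functions of overlap at most $k$ can be exactly identified in time $n^{O(k)}$ with $O(nN)$ equivalence queries and $O(n^2N)$ membership queries.*

*Proof.* For a monotone target we use the following algorithm.

*Span*

1. Set $W=\{0\}$.
2. Make an equivalence query with $h_W$. If the answer is "yes", output $h_W$ and stop.
3. Given the counterexample $C$, let $T=\mathit{Findmax}(V-C)$. Replace $W$ by the span of $W$ and $p_T$, and go to step 2.

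By (1) and Lemma 4, we always have $h_W\ge f$. A counterexample therefore satisfies $f(C)=0$ and $h_W(C)=1$. The first equation makes the call to *Findmax* legitimate. The second says that $W$ does not certify $V-C$, so $p_T\notin W$. Hence step 3 is executed at most $N$ times.

For a unate target we use the transformation in Section 7 of [3]. Keep a set $D$ of variables whose signs are known, initially empty. Let $g$ be the projection of $f$ that fixes all other variables to 0. After the negative variables of $D$ are complemented, $g$ is monotone, and it has overlap at most $k$ by Lemma 1. Run *Span* on $g$, submitting its hypotheses, with signs restored, to the equivalence oracle for $f$.

Given a counterexample $C$, find $g(C)=f(C\cap D)$ by a membership query. If $g(C)=f(C)$, then $C$ is a counterexample for $g$, and the run continues. Otherwise change $C$ into $C\cap D$ one variable at a time. Some change alters the value of $f$, and so reveals the sign of a variable outside $D$. Add that variable to $D$ and start again.

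There are at most $n+1$ runs. Each uses at most $N+1$ equivalence queries and $O(nN)$ membership queries. Q.E.D.

By the usual replacement of equivalence queries with random samples [2], these classes are also learnable in polynomial time in the distribution free model with membership queries.

## 5 Using membership queries alone

In this section we prove our main theorem.

**Theorem 7** *There is an algorithm that exactly identifies any monotone function of overlap at most $k$ with at most $(n+1)N$ membership queries. It runs in time $n^{O(k^2\log n)}$ and outputs a monotone span program of size at most $kN$.*

Fix such a target $f$. The algorithm evaluates $f$ at quasi-polynomially many assignments, but deduces all except at most $N$ of these values from what it already knows. It stops when a full pass yields no new maxterm. The polynomials of the maxterms found need not span those of all the maxterms at that point. We show that the missing polynomials can nevertheless be derived, without further queries.

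### 5.1 The procedure *Probe*

We keep a list $\mathcal S$ of minterms and a list $\mathcal T$ of maxterms, both initially empty. Let $U$ be the span of $\{p_S:S\in\mathcal S\}$ and $W$ the span of $\{p_T:T\in\mathcal T\}$. All queries are made through the following procedure.

*Probe*$(C)$

1. If $U$ certifies $C$, return 1.
2. If $W$ certifies $V-C$, return 0.
3. Query $f(C)$. If it is 1, append $\mathit{Findmin}(C)$ to $\mathcal S$. If it is 0, append $\mathit{Findmax}(V-C)$ to $\mathcal T$. Return $f(C)$.

**Lemma 8** *The procedure Probe returns $f(C)$, and when it returns 0 the resulting space $W$ certifies $V-C$. In any sequence of calls, at most $N$ sets are appended to the two lists and at most $(n+1)N$ membership queries are made.*

*Proof.* By (1) and Lemma 3, in step 1 the set $C$ meets every maxterm, and in step 2 the set $V-C$ meets every minterm. So the values returned are correct. If step 3 finds a maxterm $T$, then $p_T$ makes $W$ certify $V-C$.

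The polynomial of a set appended in step 3 was not already in the corresponding space, since otherwise step 1 or step 2 would have applied. So each execution of step 3 increases $\dim U+\dim W$. Consider the nondegenerate bilinear form on $P$ given by

$$\Big\langle\sum_I a_Ix^I,\ \sum_I b_Ix^I\Big\rangle=\sum_I(-1)^{|I|}a_Ib_I .$$

For a minterm $S$ and a maxterm $T$ we have $\langle p_S,p_T\rangle=p_S(T)=0$. Thus $U$ and $W$ are orthogonal, and $\dim U+\dim W\le N$. Each execution of step 3 makes at most $n+1$ queries. Q.E.D.

### 5.2 Finding subsets of minterms

In place of the minterm graph of [3] we use a family $H$ of sets of size $k+1$.

*Findedges*

1. Set $H=\emptyset$, and let $\mathcal T_0$ be a copy of $\mathcal T$.
2. For each $I\subseteq V$ of size $k+1$, and each way of choosing for every $z\in I$ a maxterm $T_z\in\mathcal T_0$ that contains $z$, call *Probe* on
$$V-\bigcup_{z\in I}(T_z-z). \tag{2}$$
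If the result is 1, put $I$ in $H$.

Call a set a *clique* if all its subsets of size $k+1$ belong to $H$, and *independent* if none of them does. Both properties are inherited by subsets. A set has both properties if and only if it has at most $k$ elements.

**Lemma 9** *After Findedges, every maxterm of $f$ is independent. If the call left $\mathcal T$ unchanged, then every minterm of $f$ contains a clique that meets every member of $\mathcal T$.*

*Proof.* Suppose $I\in H$. Then one of the sets (2) contains a minterm $S$. For each $z\in I$ this minterm meets $T_z$ and avoids $T_z-z$, so $z\in S$. Thus $I\subseteq S$. Since the overlap is at most $k$, no maxterm contains $I$.

Now suppose $\mathcal T$ was unchanged, and let $S$ be any minterm. Choose a minimal $X\subseteq S$ that meets every member of $\mathcal T$. For $T\in\mathcal T$ we have $1\le|X\cap T|\le|S\cap T|\le k$. By Lemma 2, every member of $W$ vanishes at $X$.

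By minimality, for each $z\in X$ there is a $T_z\in\mathcal T$ with $T_z\cap X=\{z\}$. Let $I\subseteq X$ have size $k+1$, and let $C$ be the set (2) for these choices. Then $C\supseteq X$, and $C$ was probed. If the result had been 0, then $W$ would certify $V-C$, which is disjoint from $X$. This contradicts Lemma 3. Hence $I\in H$, and $X$ is a clique. Q.E.D.

### 5.3 Choosing further assignments

For disjoint sets $I$ and $J$ define

$$\Delta(I,J)=\{K\subseteq V-(I\cup J):\ I\cup K\text{ is a clique and }J\cup K\text{ is independent}\}.$$

Every member has at most $k$ elements. So $|\Delta(I,J)|\le N$, and the family can be listed from $H$ in time $n^{O(k)}$. Enlarging $I$ or $J$ can only shrink it.

**Lemma 10** *If $z\notin I\cup J$, then $|\Delta(I+z,J)|+|\Delta(I,J+z)|\le|\Delta(I,J)|$.*

*Proof.* The left side is the size of the union of the two families plus the size of their intersection. A set in the union is a member of $\Delta(I,J)$ that omits $z$. If $K$ is in the intersection, then $K+z$ is a member of $\Delta(I,J)$ that contains $z$. Q.E.D.

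We associate with the pair $I,J$ the assignment

$$C(I,J)=I\cup\{z\notin I\cup J:\ |\Delta(I,J+z)|\le\tfrac12|\Delta(I,J)|\}.$$

It contains $I$ and is disjoint from $J$. By Lemma 10,

$$|\Delta(I+z,J)|\le\tfrac12|\Delta(I,J)|\quad\text{for every }z\notin C(I,J)\cup J. \tag{3}$$

Let $\ell=\lfloor\log_2N\rfloor$. A *pass* consists of a call to *Findedges*, followed by a call to *Probe*$(C(I,J))$ for all disjoint $I,J$ with $|I|\le k\ell$ and $|J|\le\ell$. The pass is *stable* if it adds nothing to $\mathcal T$.

### 5.4 Deriving the missing maxterms

Suppose a stable pass has just been completed. In this subsection we regard polynomials as functions on the set of cliques. Let $Q$ be the space of such functions spanned by

$$\{x^Mp_T:\ T\in\mathcal T,\ |M|\le k(\ell+1)\}.$$

**Lemma 11** *For every maxterm $Y$ of $f$, the function $p_Y$ belongs to $Q$.*

*Proof.* By Lemma 9, $Y$ is independent, so it meets each clique in at most $k$ elements. By Lemma 2, $p_Y$ vanishes at every clique that meets $Y$. Consequently

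$$x^Kp_Y=0\quad\text{whenever }K\text{ meets }Y. \tag{4}$$

We prove the following claim by downward induction on $r=\ell+1,\ell,\dots,0$.

> If $I\cap Y=\emptyset$, $J\subseteq Y$, $|I|\le kr$, $|J|\le r$ and $|\Delta(I,J)|\le N/2^r$, then $x^Ip_Y\in Q$.

The lemma is the case $r=0$, with $I=J=\emptyset$.

If $r=\ell+1$, then $N/2^r<1$, so $\Delta(I,J)$ does not even contain the empty set. Since $J$ is independent, $I$ is not a clique. Therefore $x^I$ vanishes at every clique, and the claim holds.

Let $r\le\ell$. Then $C=C(I,J)$ was probed during the pass. There are two cases.

First suppose that some $z$ lies in $C\cap Y$. Then $z\notin I$, because $I$ avoids $Y$, and $z\notin J$, because $C$ avoids $J$. The definition of $C$ gives $|\Delta(I,J+z)|\le N/2^{r+1}$. The claim for $r+1$, applied to $I$ and $J+z$, shows that $x^Ip_Y\in Q$.

Now suppose that $C\cap Y=\emptyset$. Then $f(C)=0$, so by Lemma 8 the space $W$ contains a polynomial

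$$w=1+\sum_Kc_Kx^K,$$

where $K$ ranges over the nonempty subsets of $V-C$ of size at most $k$. Hence

$$x^Ip_Y=x^Ip_Y\,w-\sum_Kc_K\,x^{I\cup K}p_Y. \tag{5}$$

The polynomial $x^Ip_Y$ has degree at most $kr+k\le k(\ell+1)$, and $w$ is a linear combination of the $p_T$ with $T\in\mathcal T$. So the first term on the right of (5) is in $Q$.

The terms in which $K$ meets $Y$ vanish by (4). For any other $K$, choose $z\in K$. Then $z\notin C\cup J$, and (3) gives

$$|\Delta(I\cup K,J)|\le|\Delta(I+z,J)|\le N/2^{r+1}.$$

Also $I\cup K$ avoids $Y$ and has at most $k(r+1)$ elements. By the claim for $r+1$, we have $x^{I\cup K}p_Y\in Q$. Thus every term on the right of (5) is in $Q$. Q.E.D.

Lemma 11 gives identities that hold only on cliques. To use them we need every minterm to be a clique, including those the learner has never seen. The identities themselves imply this.

Let $W^*$ be the space of polynomials in $P$ that, as functions on the cliques, belong to $Q$.

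**Lemma 12** *Every minterm of $f$ is a clique, and $h_{W^*}=f$.*

*Proof.* Let $S$ be a minterm, and let $X\subseteq S$ be the clique given by Lemma 9. For $T\in\mathcal T$ we have $1\le|X\cap T|\le k$, so $p_T(X)=0$. Hence every function in $Q$ vanishes at $X$. By Lemma 11, $p_Y(X)=0$ for every maxterm $Y$, so $X$ meets every maxterm by Lemma 2. Therefore $f(X)=1$, and $X=S$ by the minimality of $S$.

We have shown that $S$ is a clique at which all of $Q$ vanishes. Thus every member of $W^*$ vanishes at every minterm. By Lemma 11, $W^*$ contains the polynomial of every maxterm. The first two parts of Lemma 4 give $h_{W^*}=f$. Q.E.D.

### 5.5 The algorithm *Derive*

*Proof of Theorem 7.* The complete algorithm is as follows.

*Derive*

1. Let $\mathcal S$ and $\mathcal T$ be empty.
2. Perform passes until one is stable.
3. Compute a basis of $W^*$, and output the span program for $h_{W^*}$.

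By Lemma 8 there are at most $N+1$ passes and at most $(n+1)N$ membership queries. By Lemma 12 the output is correct, and by Lemma 4 its size is at most $kN$.

It remains to bound the time. A call to *Probe* takes time $n^{O(k)}$. In one pass, *Findedges* makes at most $(nN)^{k+1}$ such calls, and there are at most $(n+1)^{(k+1)\ell}$ further calls.

For step 3, observe that $x^M$ vanishes on all cliques unless $M$ is a clique. The remaining monomials are linearly independent on the cliques, as one sees by evaluating a linear combination at a minimal $M$ with nonzero coefficient. We therefore represent each generator of $Q$ by expanding it, replacing $x_i^2$ by $x_i$, and deleting the monomials that do not correspond to cliques. No monomial of $P$ is deleted by this rule, so $W^*$ is the intersection of the resulting span with $P$. All degrees are at most $k(\ell+2)$, and Gaussian elimination finds the intersection in time $n^{O(k\ell)}$.

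Since $\ell=O(k\log n)$, the total time is $n^{O(k^2\log n)}$. Q.E.D.

## 6 Lower bounds

The following standard adversary argument applies to hypotheses of any form.

**Lemma 13** *If a class contains $2^s$ distinct functions that agree outside a set of $s$ assignments, then identifying its members requires at least $s$ membership and equivalence queries in total.*

*Proof.* All patterns of values on the $s$ assignments occur. The adversary leaves these values undecided at first. It answers a membership query by deciding at most one of them. It answers an equivalence query by choosing an undecided assignment, giving it the value opposite to that of the hypothesis, and returning it. After fewer than $s$ queries, at least two functions remain consistent. Q.E.D.

**Theorem 14** *Let $k\le n$. Identifying the monotone functions of overlap at most $k$ requires at least $\binom nk$ queries if only membership queries are allowed, and at least $\binom n{k-1}$ queries if equivalence queries are also allowed.*

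*Proof.* Every family of $k$-element sets is the family of minterms of a function of overlap at most $k$. This gives $2^{\binom nk}$ functions, and a membership query returns one bit.

For the second bound, take the functions that are 0 on sets of size less than $k-1$, are 1 on sets of size at least $k$, and are arbitrary on sets of size $k-1$. They are monotone and their minterms have at most $k$ elements. Now apply Lemma 13. Q.E.D.

## 7 A generalization to congruence conditions

Let $R$ be a set of residues modulo $m\ge2$. Let $M(m,R)$ be the class of monotone functions all of whose intersection sizes have residues in $R$. For example, $M(2,\{1\})$ is the class learned in [7]. The overlap in these classes may be unbounded.

**Theorem 15** *Let $m$ be a fixed prime power.*

1. *If $R$ omits the residue of 0, of 1, or of 2, then $M(m,R)$ can be exactly identified in polynomial time with membership and equivalence queries. With no restriction on time, $O(n^m)$ membership queries alone suffice.*
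2. *Otherwise, identifying $M(m,R)$ requires at least $2^{\lfloor n/(2m)\rfloor}$ membership and equivalence queries in total.*

We use a theorem of Seymour [17] on binary clutters. In our terms it says that if a monotone function has an even intersection size, then 2 is one of its intersection sizes.

*Proof.* Suppose first that $0\notin R$. Write $m=q^e$ with $q$ prime, work over $GF(q)$, and set $k=m-1$. By Lucas's theorem, for $t\ge1$ the number $\binom{t-1}{m-1}$ is nonzero modulo $q$ only if the last $e$ digits of $t-1$ in base $q$ all equal $q-1$. This happens only if $m$ divides $t$. By Lemma 2, equation (1) holds for every function in $M(m,R)$.

The analysis of *Span* and the proof of Lemma 8 use the bound on the overlap only through (1). Hence *Span* identifies the target in polynomial time. For membership queries alone, call *Probe* on all $2^n$ assignments. This makes at most $(n+1)N=O(n^m)$ queries, and afterwards $h_W=f$ by Lemmas 4 and 8.

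If $1\notin R$, the class contains only constants. Indeed, if $z$ belongs to a minterm $S$, then some maxterm avoids $S-z$, and it meets $S$ in exactly $z$. If the residue of 2 is not in $R$, then Seymour's theorem gives $M(m,R)\subseteq M(2,\{1\})$, and the first case applies with modulus 2.

For the second assertion let $t=\lfloor n/(2m)\rfloor$, which we may assume is positive. Choose disjoint sets $A_i^0$ and $A_i^1$ of $m$ variables each, for $i=1,\dots,t$. Let $A$ be their union. The other variables will be irrelevant, and we disregard them. For $v\in\{0,1\}^t$ put $X_v=\bigcup_iA_i^{v_i}$.

For each $F\subseteq\{0,1\}^t$, let $f_F$ be the monotone function whose minterms are

- the pairs $\{a,b\}$ with $a\in A_i^0$ and $b\in A_i^1$ for some $i$, and
- the sets $X_v$ with $v\in F$.

A subset of $A$ that contains none of the pairs lies within some $X_v$. So a maximal set on which $f_F$ is 0 has the form $X_v$ or $X_v-z$. Every maxterm therefore has the form $A-X_v$ or $(A-X_v)+z$.

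Each of the pairs meets $A-X_v$ in one element, and each $X_u$ meets it in a multiple of $m$ elements. Adding $z$ increases these numbers by at most one. Thus every intersection size is congruent to 0, 1 or 2, and $f_F\in M(m,R)$.

Finally, the functions $f_F$ agree except at the $2^t$ assignments $X_v$, and $f_F(X_v)=1$ exactly when $v\in F$. Lemma 13 gives the bound. Q.E.D.

## 8 Summary and remarks

Table 1 collects the results for fixed $k$ and a fixed prime power $m$. The negative entry for unate functions holds already for conjunctions of $n$ literals [2].

| Class | Membership only | Membership and equivalence |
|---|---|---|
| Monotone, overlap at most 1 [3] | $O(n^2)$ queries, polynomial time | Polynomial time |
| Monotone, overlap at most $k$ | $O(n^{k+1})$ queries, quasi-polynomial time; $\Omega(n^k)$ queries needed | Polynomial time |
| Unate, overlap at most $k$ | Exponentially many queries needed | Polynomial time |
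| $M(m,R)$, one of $0,1,2$ forbidden | $O(n^m)$ queries | Polynomial time |
| $M(m,R)$, all of $0,1,2$ allowed | Exponentially many queries needed | Exponentially many queries needed |

Table 1: Learning under conditions on intersection sizes

The main question left open is whether the time in Theorem 7 can be made polynomial. We do not know this even for $k=2$. The logarithm in the exponent is the depth of the induction in Lemma 11. There is also a factor of $n$ between the query bounds of Theorems 7 and 14.

The construction in Theorem 15 does not need $m$ to be a prime power, and neither do the cases in which 1 or 2 is forbidden. The only case that remains for other moduli is that in which 0 is forbidden. Its first instance is the class of monotone functions with no intersection size divisible by 6.

Finally, overlap is defined for functions that are not unate. With one indeterminate for each literal, the arguments of Section 3 give span programs of size $O(n^k)$ for these functions as well. The obstacle to learning them is that *Findmin* and *Findmax* depend on monotonicity. It would be interesting to know whether membership and equivalence queries identify every boolean function of bounded overlap in polynomial time.
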